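# Lipschitz-continuous Amplitude Modifiers Match Every Lipschitz Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** An amplitude modifier (AM) sees only the magnitude of a spectrogram and keeps the noisy phase. Recent work characterized the Lipschitz-continuous AMs (LipsAMs), but not the accuracy that this structure gives up. We prove that the loss is arbitrarily small on a sufficiently redundant Gaussian short-time Fourier transform. For every $K$-Lipschitz waveform denoiser, there is a LipsAM whose error under white Gaussian noise is at most $\varepsilon$ larger, for every signal of bounded power. The required redundancy and Lipschitz constant are polynomial in $K/\varepsilon$ and independent of the signal length. We also show that polynomial growth of the Lipschitz constant is necessary, and that architectures which only attenuate have an error floor at every redundancy.

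## 1. Introduction

Many deep neural networks (DNNs) for audio change the amplitude of the short-time Fourier transform (STFT) and reuse its phase. Matsumoto, Uchida and Yatabe [1] gave a sufficient condition for such an amplitude modifier (AM) to be Lipschitz continuous, and used the resulting LipsAMs as Gaussian denoisers in a Plug-and-Play (PnP) method. The sequel [2] proved that the condition is necessary and obtained a convergent PnP algorithm. These results certify robustness. They do not say whether a LipsAM can be as accurate as a Lipschitz DNN that has access to the waveform.

The cost of ignoring phase has been debated for decades [3, 4]. The noisy phase is optimal when the STFT coefficients are modeled as independent Gaussians [5]. Beyond such models, there are two apparent obstacles. First, the output has the wrong phase. Phase-sensitive masks compensate for this partially, one bin at a time [6, 7], and oracle masks have been studied numerically [8]. Second, the input phase cannot be recovered stably from the amplitude [9]. Known stability estimates depend on the connectivity of the spectrogram or allow separate phases on its components [10, 11].

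In this paper, we show that both obstacles can be overcome with constants independent of the signal length. Our contributions are as follows: (1) We prove that nonnegative amplitudes and the noisy phase can synthesize any clean signal to any prescribed accuracy; (2) We prove that a single LipsAM matches a given Lipschitz denoiser on all signals simultaneously; (3) We prove that its Lipschitz constant must grow polynomially with the accuracy; and (4) We obtain an error floor for the architectures of [1]. To our knowledge, no comparison of this kind between amplitude-only and phase-aware denoisers was known.

**Notation:** For signals of length $T$ and their spectrograms, $\|\cdot\|$ is the Euclidean norm divided by $\sqrt T$. Inner products and adjoints $(\cdot)^*$ are real. We write $u_\pm=\max(\pm u,0)$ and $\operatorname{sign}z=z/|z|$, with $\operatorname{sign}0=0$. The constants $c,C>0$, and those in $\lesssim$ and $O(\cdot)$, are absolute.

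## 2. Preliminary

### 2.1. Denoising by LipsAM

We observe $x=s+n\in\mathbb R^T$, where $\|s\|\le1$, $n\sim\mathcal N(0,\sigma^2I)$ and $0<\sigma\le1$. Given the STFT $G$, an AM estimates $s$ by
$$\hat s=G^*\mathcal D_{\mathcal A}(Gx),\qquad \mathcal D_{\mathcal A}(z)=\mathcal A(|z|)\odot\operatorname{sign}z,\tag{1}$$
where $\mathcal A$ maps nonnegative vectors to nonnegative vectors.

If $\mathcal A$ is $L_1$-Lipschitz and $\mathcal A(a)\le L_2a$ element-wise, then $\operatorname{Lip}(\mathcal D_{\mathcal A})\le\max(L_1,L_2)$ [1, Theorem 4]. We call $L_2$ the *gain*. Conversely, flipping the sign of one coefficient shows that an $L$-Lipschitz AM has gain at most $L$.

We use three standard results.

- **Gaussian concentration [12].** An $A$-Lipschitz function of $n$ deviates from its mean, or its median, by more than $\alpha$ with probability at most $2e^{-T\alpha^2/(2A^2)}$.
- **Sudakov's inequality [12].** A bounded set $\mathcal E\subset\mathbb R^T$ has a $\beta$-net of log-cardinality $\lesssim T\beta^{-2}(\mathbb E\sup_{e\in\mathcal E}\langle\xi,e\rangle)^2$, where $\xi\sim\mathcal N(0,I)$.
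- **Kirszbraun–Valentine theorem [13].** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.

### 2.2. STFT with the Gaussian Window

Let the hop size $h$ divide $T$, and let $M\le T$ be the number of frequency bins. The *redundancy* $R=M/h$ is assumed throughout to exceed a large absolute constant. Set $W=\sqrt{hM}$ and extend signals periodically. For $z=p+iq$, define
$$X(z)=(\mathcal Vx)(z)=\frac{2^{1/4}}{\sqrt W}\sum_{k\in\mathbb Z}x_k\,e^{-\pi(k/W-p)^2+2\pi iqk/W}.$$
Likewise, $S,N,V,Y$ denote the transforms of $s,n,v,y$.

The rectangle $\Omega=[0,T/W)\times[0,W)$ has area $T$ and sides of length at least $\sqrt R$. It consists of $RT$ square *pixels* of side $R^{-1/2}$. The discrete STFT $Gx$ lists the values $R^{-1/2}X(\lambda)$ at their lower-left corners $\lambda$.

We identify $\Omega$ with the torus $\mathbb C/\Lambda$, where $\Lambda=(T/W)\mathbb Z+iW\mathbb Z$. The average over $\Omega$ is denoted by $\operatorname{av}$. Areas $|E|$ and function norms $\|\cdot\|_p$ refer to this probability measure, and $\|\cdot\|=\|\cdot\|_2$. Integrals with $dA$ use ordinary area. Parseval's identity in $q$ shows that $\mathcal V$ is an isometry. We need four further facts; see [14] for background.

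**Quotients.** The function $e^{\pi p^2}X(z)$ is entire, and
$$X(\bar z)=\overline{X(z)},\qquad X(z+iW)=X(z),\qquad X(z+T/W)=e^{2\pi iqT/W}X(z).$$
By the argument principle, a nonzero $X$ has $T$ zeros on the torus. Thus a quotient $Y/X$ is an elliptic function. Unless constant, it takes each value at most $T$ times.

**Kernel.** The transforms $\varphi_k$ of the standard basis vectors are orthonormal in $L^2(\Omega,dA)$. Put $P(z,w)=\sum_k\varphi_k(z)\overline{\varphi_k(w)}$. This is the reproducing kernel, and $\mathbb E\,N(z)\overline{N(w)}=\sigma^2P(z,w)$. Poisson summation gives
$$|P(z,w)|\le\sum_{\nu\in\Lambda}e^{-\pi|z-w-\nu|^2/2},\qquad \tfrac12\le P(z,z)\le\tfrac32.\tag{2}$$
If $Z(\bar z)=\overline{Z(z)}$, the numbers $\int Z\bar\varphi_k\,dA$ are real, so
$$\mathcal V\mathcal V^*Z=\int_\Omega P(\cdot,w)Z(w)\,dA(w).\tag{3}$$

**Slowly varying multipliers.** Let $\Theta(\tau)$ consist of the $\tau$-Lipschitz functions $\theta$ on the torus with $|\theta|\le1$ and $\theta(\bar z)=\overline{\theta(z)}$. Define $\gamma_\theta v=\mathcal V^*(\theta V)$. Then $\gamma_\theta$ is nonexpansive and $\gamma_\theta^*=\gamma_{\bar\theta}$. By (2), (3) and Young's inequality, $\|\theta V-\mathcal V\gamma_\theta v\|\lesssim\tau\|v\|$. Taking adjoints gives, for every $Z\in L^2$,
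$$\|\mathcal V^*(\theta Z)-\gamma_\theta\mathcal V^*Z\|\lesssim\tau\|Z\|.\tag{4}$$

**Sampling.** Embed $\mathbb C^{RT}$ isometrically in $L^2$ by sending $(b_\lambda)$ to the function with value $\sqrt R\,b_\lambda e^{2\pi i\operatorname{Re}\lambda\operatorname{Im}\zeta}$ at the point $\lambda+\zeta$ of the pixel at $\lambda$. Amplitude vectors become step functions. Write $\dot X$ for the image of $Gx$.

The function $X(\lambda+\zeta)e^{\pi(\operatorname{Re}\zeta)^2-2\pi i\operatorname{Re}\lambda\operatorname{Im}\zeta}$ is entire in $\zeta$. Cauchy's estimates therefore give $|\dot X(z)-X(z)|^2\lesssim R^{-1}\int_{|w-z|\le4}|X(w)|^2dA(w)$. Hence
$$\|G-\mathcal V\|_{\rm op}\lesssim R^{-1/2}.\tag{5}$$
In particular, $G^*G=I+O(R^{-1/2})$.

## 3. Proposed Method

We first show that redundancy alone does not make an AM accurate. We then state the main theorem and construct the LipsAM that it promises.

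### 3.1. AMs with Small Gain Have an Error Floor

The next two bounds hold for every output $\hat s=G^*(m\odot Gx)$ with $0\le m\le L_2$, even if the mask $m$ is chosen with knowledge of $s$ and $n$.

**Theorem 1 (Attenuation).** *Let $T\ge10^6$, $\sigma=1$ and $L_2=1$. Let $G$ be any linear transform with $\|G\|_{\rm op}^2\le1.01$, such as a Parseval frame of any redundancy. There is a signal with $\|s\|=1$ for which $(\mathbb E\|\hat s-s\|^2)^{1/2}\ge1/4$.*

*Proof.* First draw $s\sim\mathcal N(0,I)$. Then $v=s-n$ is independent of $x$. For each row $j$ of $G$, the form $\operatorname{Re}((Gx)_j\overline{(Gv)_j})$ is given by a positive semidefinite matrix. Diagonalizing it shows that the expected absolute value of the form is at most $4/\pi$ times the trace. By symmetry, its expected positive part is at most half of that.

The traces sum to at most $1.01T$, so $\mathbb E\langle\hat s,v\rangle\le2.02/\pi$. Since $\mathbb E\langle s,v\rangle=1$ and $\mathbb E\|v\|^2=2$, the root mean square error is at least $(1-2.02/\pi)/\sqrt2>0.252$.

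The smallest error over all masks is 1-Lipschitz in $s$, because $I-G^*\operatorname{diag}(m)G$ is nonexpansive. Replacing $s$ by $s/\|s\|$ thus costs at most $\sqrt{2/T}$. Some unit vector then satisfies the bound. ∎

**Theorem 2 (Bounded gain).** *Let $G$ be the Gaussian STFT, $L_2\ge2$ and $R\ge CL_2^5$. There are $s$ and $\sigma$ with $\|s\|,\sigma\le1$ for which*
$$(\mathbb E\|\hat s-s\|^2)^{1/2}\ge\frac{c}{L_2\log L_2}.$$

*Proof.* Put $d=C_1\sqrt{\log L_2}$ and $\sigma=c_1/(L_2d)$. Tile $[0,T/W)\times[0,W/2)$ by congruent rectangles $\Omega_j$ with sides in $[d,2d]$ and centers $z_j$. Together with their conjugates, they tile the torus. Define a real signal by
$$S=\frac d2\sum_j\bigl(P(\cdot,z_j)+P(\cdot,\bar z_j)\bigr).$$
By (2), $\|s\|\le1$.

Let $\chi$ equal $\chi_j\in\{\pm1\}$ on $\Omega_j$ and $-\chi_j$ on its conjugate. Set $v=\mathcal V^*(i\chi X)$, so that $\|v\|\le\|x\|$. Choosing the signs according to $n$, we obtain
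$$\langle s,v\rangle=\frac2T\sum_j\Bigl|\operatorname{Im}\int_{\Omega_j}N\bar S\,dA\Bigr|.$$
By (2), each integral is $(d/2)N(z_j)$ plus a centered term of standard deviation $O(\sigma e^{-cd^2})$. The variance of $\operatorname{Im}N(z_j)$ is $\sigma^2(P(z_j,z_j)-\operatorname{Re}P(z_j,\bar z_j))/2\gtrsim\sigma^2$. Thus $\mathbb E\langle s,v\rangle\gtrsim\sigma/d$.

On the other hand, $\operatorname{Re}(X\overline{i\chi X})=0$. By (3),
$$\operatorname{av}|\operatorname{Re}(X\bar V)|\le\frac2T\iint|P(z,w)X(z)X(w)|\,dA\,dA,$$
where $z$ and $w$ range over different tiles. Pairs at distance above $d/4$ contribute $O(e^{-cd^2}\|x\|^2)$. In the remaining pairs, both points are at least $d/4$ from every center, so $|S|\lesssim e^{-cd^2}$ there. These pairs contribute $O(\|n\|^2+e^{-cd^2})$. With (5), this gives
$$\mathbb E\langle\hat s,v\rangle\lesssim L_2(\sigma^2+e^{-cd^2}+R^{-1/2}).$$
Take $c_1$ small, then $C_1$ large, then $C$ large. We get $\mathbb E\langle s-\hat s,v\rangle\gtrsim\sigma/d$, and Cauchy–Schwarz completes the proof. ∎

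*Does any floor remain once both gain and redundancy are available?* The next theorem says that none does.

### 3.2. LipsAM Matches Every Lipschitz Denoiser

We use a residual estimator followed by a cap on the gain:
$$\mathcal A(a)=\min\bigl((a-\mathcal R(a))_+,\ L_2a\bigr).\tag{6}$$
For $L_2=1$, this is LipsAM-RE of [1].

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $0<\varepsilon\le1/2$, $0<\sigma\le1$, and*
$$R\ge L:=(K/\varepsilon)^C.$$
*For every $K$-Lipschitz map $F:\mathbb R^T\to\mathbb R^T$, there is an AM of the form (6), with $\operatorname{Lip}(\mathcal D_{\mathcal A})\le L$, such that for every $\|s\|\le1$,*
$$\|\hat s-s\|\le\|F(x)-s\|+\varepsilon\tag{7}$$
*with probability at least $1-e^{-T/L}$. Moreover,*
$$(\mathbb E\|\hat s-s\|^2)^{1/2}\le(\mathbb E\|F(x)-s\|^2)^{1/2}+\varepsilon.\tag{8}$$

The AM depends on $F$ and $\sigma$, but not on $s$. No symmetry of $F$ and no signal model are assumed. The theorem compares errors, and $\hat s$ need not be close to $F(x)$.

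The proof occupies the rest of this section. Section 3.4 shows that good output amplitudes exist, and that the input amplitude determines the phase up to a slowly varying factor. Section 3.5 finds one output that works for all such factors. Section 3.6 makes this choice Lipschitz continuous.

Replacing $\varepsilon$ by a fixed power of $\varepsilon/K$, we may assume that $\varepsilon$ is sufficiently small and $K\le1/\varepsilon$. It then suffices to prove (7) and (8) with $O(\varepsilon)$ in place of $\varepsilon$. Fix
$$H=\varepsilon^{-2},\quad t=\varepsilon^{30},\quad\tau=t^{30},\quad\Gamma=\tau^{-30},\quad\kappa=\Gamma^{-30},\quad\delta=\kappa^{30},\quad L=\delta^{-30}.$$
Note that $T\ge R\ge L$. If $\sigma<\varepsilon$, the identity AM suffices by (5). We therefore assume $\sigma\ge\varepsilon$.

### 3.3. Typical Observations

Let $\Pi$ be the projection onto the ball of radius 2 in $\mathbb R^T$. With an independent $\xi\sim\mathcal N(0,I)$, define
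$$\Phi(y)=\Pi(y-F(y)),\qquad\Psi(y)=\sigma^2\varepsilon^{-3}\,\mathbb E_\xi\langle\Phi(y+\varepsilon^3\xi),\xi\rangle.$$
The map $\Phi$ estimates the noise. The function $\Psi$ is a smoothed version of the divergence term in Stein's risk estimate [15, 16]. Both are bounded, with $\operatorname{Lip}(\Phi)\le2/\varepsilon$ and $\operatorname{Lip}(\Psi)\le2\varepsilon^{-4}$. Write $S_H=S\,1_{\{|S|\le H\}}$.

**Definition 4.** A pair $(s,n)$ with $\|s\|\le1$ and $\|n\|\le2$ is *typical* if:

1. $\operatorname{av}\,(|X|+\delta)^{-1/2}\le1/\varepsilon$.
2. $N$ is within $L^2$-distance $\delta$ of a function of $L^4$-norm at most 2.
3. $|\operatorname{av}(\bar\theta S_H\bar N)|\le\tau^{1/3}$ for every $\theta\in\Theta(\tau)$.
4. $|\langle\Phi(y),\gamma_\theta n\rangle-\Psi(y)|\le4\varepsilon^2$ whenever
$$\theta\in\Theta(\kappa),\quad\||\theta|-1\|\le\kappa,\quad\|y\|\le3,\quad\|Y-\theta X\|_1\le4\kappa.$$

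Condition 1 implies $x\ne0$. For $\phi\ge0$, we have $\min(1,\phi/|X|)\le((\phi+\delta)/(|X|+\delta))^{1/3}$. Thus Conditions 1 and 2, with Hölder's inequality, respectively give
$$\operatorname{av}\min(1,\phi/|X|)\le\varepsilon^{-1}(\operatorname{av}\phi+\delta)^{1/3},\tag{9}$$
$$\|\psi N\|\le2\|\psi\|^{1/2}+\delta\qquad(|\psi|\le1).\tag{10}$$

**Lemma 5.** *For each $\|s\|\le1$, the pair $(s,n)$ is typical with probability at least $1-e^{-T\delta^4}$.*

*Proof.* Concentration gives $\|n\|\le2$ outside an event of probability $2e^{-T/2}$.

*Condition 1.* By (2), the real or imaginary part of $N(z)$ has variance at least $\sigma^2/4$. Hence $\mathbb E|X(z)|^{-1/2}\lesssim\varepsilon^{-1/2}$. The average in Condition 1 is $\delta^{-3/2}$-Lipschitz in $n$, so the condition fails with probability at most $2e^{-T\delta^3/2}$.

*Condition 2.* We have $\mathbb E\|N\|_4^4\le27/4$. By Markov's inequality, the distance in question has median zero. It is 1-Lipschitz in $n$, so concentration applies.

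*Condition 3.* Let $Z=S_H\bar N$, and let $\tilde Z$ be its moving average over discs of radius $\tau^{-1/2}$. These discs embed in the torus, so Bessel's inequality gives $\mathbb E|\tilde Z(z)|^2\le H^2\tau$. For $\theta\in\Theta(\tau)$,
$$|\operatorname{av}(\bar\theta Z)|\le\|\tilde Z\|_1+\tau^{1/2}\|Z\|_1.$$
The supremum of the left side over $\theta$ thus has mean at most $(H+1)\tau^{1/2}\le\tau^{1/3}/2$. It is 1-Lipschitz in $n$, so concentration applies again.

*Condition 4.* First fix $b\in\mathbb R^T$ and an orthogonal matrix $B$, and put $n'=Bn$. The centered vector $n'-\sigma^2\varepsilon^{-3}\xi$ is independent of $n'+\varepsilon^3\xi$. Therefore
$$\mathbb E\Psi(b+n')=\mathbb E\langle\Phi(b+n'+\varepsilon^3\xi),n'\rangle.$$
It follows that
$$\Delta_{b,B}=\langle\Phi(b+n'),\Pi n'\rangle-\Psi(b+n')$$
has mean of absolute value at most $2\varepsilon^2+O(T^{-1/2})$. It is $O(\varepsilon^{-4})$-Lipschitz in $n$. Hence $|\Delta_{b,B}|\le3\varepsilon^2$ outside an event of probability $2e^{-cT\varepsilon^{12}}$.

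For $(\theta,y)$ as in Condition 4, we can write $y=\gamma_\theta s+e+\gamma_\theta n$, where
$$e\in\mathcal E:=\{\mathcal V^*Z:\|Z\|\le6,\ \|Z\|_1\le4\kappa\}.$$
Put $\beta=\varepsilon^7$. The functions $Z$ above satisfy $\|Z\|_{4/3}\lesssim\kappa^{1/2}$, and $\mathbb E\|\mathcal V\xi\|_4\lesssim1$. By Sudakov's inequality, $\mathcal E$ has a $\beta$-net of log-cardinality $O(T\kappa/\beta^2)$.

The set of $\theta\in\Theta(\kappa)$ with $\||\theta|-1\|\le\kappa$ contains a sup-norm $\beta$-net of log-cardinality $O(T\kappa^2\beta^{-2}\log(1/\beta))$. To obtain it, cut $\Omega$ into rectangles with sides comparable to $c\beta/\kappa$, round one value of $\theta$ on each, and keep one function for each resulting pattern.

For $\theta'$ and $e'$ in these nets, take $b=\gamma_{\theta'}s+e'$, and let $B$ be an orthogonal polar factor of $\gamma_{\theta'}$. Both log-cardinalities are much smaller than $T\varepsilon^{12}$. By a union bound, $|\Delta_{b,B}|\le3\varepsilon^2$ for all these choices, outside an event of probability $2e^{-cT\varepsilon^{12}}$.

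When $\|n\|\le2$ and Condition 2 holds, the spectral theorem, (4) and (10) give
$$\|(\gamma_{\theta'}-B)n\|\le\|(\gamma_{\theta'}^*\gamma_{\theta'}-I)n\|\lesssim\kappa+\|(1-|\theta'|^2)N\|\lesssim\kappa^{1/2}.$$
For the net points nearest to $(\theta,e)$, we thus have $\gamma_\theta n=Bn+O(\beta)$ and $y=b+Bn+O(\beta)$. The quantity in Condition 4 is at most $|\Delta_{b,B}|+O(\beta\varepsilon^{-4})\le4\varepsilon^2$.

The failure probabilities sum to $O(e^{-T\delta^3/2})$, which is at most $e^{-T\delta^4}$. ∎

### 3.4. Synthesis with the Noisy Phase

A bounded elliptic function is constant. Our main tool is a stable form of this fact whose constants do not depend on the size of the torus. Meromorphic quotients of STFTs are also central to [10, 11].

**Lemma 6.** *Let $f$ be a quotient of the transforms of two real signals, with nonzero denominator. Put $E=\{|f|>2\}$ and $u=f\,1_{E^c}$. For each $0<\eta\le1$, there is $\theta\in\Theta(\eta)$ such that*
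$$\|u-2\theta\|^2\lesssim\eta^{-1}|E|^{1/2}.$$

*Proof.* Define $\tilde u=f$ outside $E$ and $\tilde u=4/\bar f$ on $E$. This function is Lipschitz, $|\tilde u|\le2$, and $|\bar\partial\tilde u|=4|(1/f)'|1_E$ almost everywhere. If $f$ is nonconstant, $1/f$ maps $E$ into the disc of radius $1/2$ with multiplicity at most $T$. The area formula gives $\int_E|(1/f)'|^2dA\le\pi T/4$, which also holds for constant $f$. By Cauchy–Schwarz,
$$\|\bar\partial\tilde u\|_1\lesssim|E|^{1/2}.$$

Let $2\theta$ be the moving average of $\tilde u$ over discs of radius $r=2/\eta$ in the plane. Then $\theta\in\Theta(\eta)$. The kernel $k_r(z)=(1-|z|^2/r^2)_+/(\pi z)$ satisfies $\int|k_r|\,dA\le2r$. Its $\bar\partial$-derivative is the point mass at zero minus the uniform probability measure on the disc. Therefore $\tilde u-2\theta=k_r*\bar\partial\tilde u$, and
$$\|u-2\theta\|_1\lesssim|E|+r|E|^{1/2}.$$
Since $|u-2\theta|\le4$, the claim follows. ∎

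The first consequence is that the noise can be removed by changing amplitudes only.

**Theorem 7.** *For each typical pair, there is a real function $\varrho$ with $-\Gamma\le\varrho\le\min(|X|,\Gamma)$ such that*
$$\|\mathcal V^*(\varrho\operatorname{sign}X)-n\|\lesssim\varepsilon.$$
*Equivalently, the nonnegative amplitude $|X|-\varrho$ and the noisy phase synthesize $s$ within $O(\varepsilon)$.*

*Proof.* The attainable vectors $\mathcal V^*(\varrho\operatorname{sign}X)$ form a compact convex set. Suppose its distance $d$ from $n$ is positive. Separation gives a unit vector $v$ such that, with $g=\operatorname{Re}(\bar V\operatorname{sign}X)$,
$$d=\operatorname{av}\bigl[-\operatorname{Re}(N\bar V)-\Gamma g_+-\min(|X|,\Gamma)g_-\bigr].\tag{11}$$
In particular, $\operatorname{av}g_+\le2/\Gamma$. By (9),
$$\omega:=\operatorname{av}\min(1,g_+/|X|)\le\tau^9.\tag{12}$$
Since $g/|X|=\operatorname{Re}(V/X)$, this says that $V/X$ nearly lies in the left half-plane.

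Where $|S|>H$, the integrand in (11) is at most $|N||V|$. Elsewhere, we use $-\operatorname{Re}(N\bar V)=\operatorname{Re}(S\bar V)-|X|g$ to bound it by
$$\operatorname{Re}(S\bar V)+(|X|-\Gamma)_+|V|\le\operatorname{Re}(S\bar V)+|N||V|1_{\{|X|>\Gamma\}}.$$
The sets $\{|S|>H\}$ and $\{|X|>\Gamma\}$ have area at most $\varepsilon^4$. By (10),
$$d\le\operatorname{av}\operatorname{Re}(S_H\bar V)+O(\varepsilon).\tag{13}$$

Set $\alpha=tV/X$ and $f=\alpha/(1-\alpha)=tV/(X-tV)$. The denominator is not identically zero, since $x=tv$ would give $\omega=1$. Define $E$ and $u$ as in Lemma 6. If $\operatorname{Re}\alpha\le1/2$, then $|f|\le1$ and $\operatorname{Re}f\le4(\operatorname{Re}\alpha)_+$. Since $|u|\le2$ everywhere,
$$|E|\le2\omega,\qquad\operatorname{av}(\operatorname{Re}u)_+\le4\omega.\tag{14}$$

The difference $V-uX/t$ equals $-fV$ outside $E$ and $V$ on $E$. Its modulus is therefore at most $4|V|\min(1,|\alpha|)$. Cauchy–Schwarz and (9) give
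$$H\|V-uX/t\|_1\lesssim H\varepsilon^{-1/2}t^{1/6}\le\varepsilon.$$
We may thus replace $V$ by $uX/t$ in (13).

Finally, Lemma 6 gives $\theta\in\Theta(\tau)$ with $\|u-2\theta\|\lesssim\tau^{-1/2}\omega^{1/4}$. Using (12), (14) and Condition 3,
$$\begin{aligned}
t^{-1}\operatorname{av}\operatorname{Re}(S_H\overline{uX})
&=t^{-1}\operatorname{av}\bigl[|S_H|^2\operatorname{Re}u+\operatorname{Re}(\bar uS_H\bar N)\bigr]\\
&\lesssim t^{-1}\bigl(H^2\omega+\tau^{1/3}+H\tau^{-1/2}\omega^{1/4}\bigr)\lesssim\varepsilon.
\end{aligned}$$
Hence $d\lesssim\varepsilon$. ∎

The second consequence describes what is lost by observing only the amplitude.

**Lemma 8.** *Let $x$ and $y$ be the observations of two typical pairs, and suppose that $\||X|-|Y|\|\le3\delta$. There is $\theta\in\Theta(\kappa)$ with*
$$\|\operatorname{sign}Y-\theta\operatorname{sign}X\|=\|\operatorname{sign}X-\bar\theta\operatorname{sign}Y\|\le\kappa.$$
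*Moreover, $(\theta,y)$ satisfies the hypotheses of Condition 4 for $x$.*

*Proof.* Take $f=Y/X$. By (9), $\operatorname{av}\min(1,||f|-1|)\le\kappa^9$. Thus $|E|\le\kappa^9$ and $\|u-\operatorname{sign}f\|^2\le\kappa^9$. Lemma 6 gives $\theta_0\in\Theta(\kappa/2)$ with $\|\operatorname{sign}f-2\theta_0\|\lesssim\kappa^{7/4}$. The pointwise projection $\theta$ of $2\theta_0$ onto the unit disc satisfies the first claim.

Both signs have modulus one almost everywhere. Hence $\||\theta|-1\|\le\kappa$ and $\|Y-\theta X\|_1\le3\delta+\kappa\|X\|\le4\kappa$. ∎

### 3.5. One Residual for All Compatible Phases

Index all typical pairs as $(s_i,n_i)$, with observations $x_i$. Let $\mathcal B\subset L^2$ be the set of real functions bounded by $\Gamma$. Define
$$U_i\varrho=\mathcal V^*(\varrho\operatorname{sign}X_i),$$
$$\ell_i(\varrho)=\|U_i\varrho-n_i\|+\|(\varrho-|X_i|)_+\|-\|\Phi(x_i)-n_i\|.$$
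The function $\ell_i$ is the excess error over $\Phi$, plus a penalty for negative output amplitudes. It is convex, 2-Lipschitz, and at most $4\Gamma$ on $\mathcal B$.

**Lemma 9.** *Suppose that $\||X_i|-|X_j|\|\le3\delta$ for all $i,j$ in a nonempty set $I$. There is a single $\varrho\in\mathcal B$ with $\ell_i(\varrho)\le C\varepsilon$ for all $i\in I$.*

*Proof.* Let $J=\|\Phi\|^2-2\Psi$, and choose $j\in I$ with $J(x_j)\le\inf_{i\in I}J(x_i)+\varepsilon^2$. This selects the observation on which $F$ has nearly the smallest estimated error.

For each $i\in I$, apply Lemma 8 to $x=x_i$ and $y=x_j$, and let $\gamma_i$ be the resulting multiplier. Use Condition 4 for the pair $i$ twice, first with this multiplier and then with $(\theta,y)=(1,x_i)$. This gives
$$\begin{aligned}
\|\Phi(x_j)-\gamma_in_i\|^2&\le J(x_j)+\|n_i\|^2+8\varepsilon^2\\
&\le J(x_i)+\|n_i\|^2+9\varepsilon^2\le\|\Phi(x_i)-n_i\|^2+17\varepsilon^2.
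\end{aligned}\tag{15}$$
By Lemma 8 and (4), every real $\psi$ with $|\psi|\le2\Gamma$ satisfies
$$U_j\psi=\gamma_iU_i\psi+O(\Gamma\kappa),\qquad U_i\psi=\gamma_i^*U_j\psi+O(\Gamma\kappa).\tag{16}$$

Let $\varrho_i$ be given by Theorem 7. The closed convex hull of $\{\varrho_i:i\in I\}$ is weakly compact. Choose $\varrho$ in it minimizing $\|U_j\varrho-\Phi(x_j)\|$. Projection onto a convex set does not increase the distance to any of its points, so
$$\|U_j(\varrho-\varrho_i)\|\le\|\Phi(x_j)-U_j\varrho_i\|.$$
Combining this with Theorem 7, (16) and (15), we obtain
$$\begin{aligned}
\|U_i\varrho-n_i\|&\le\|U_j(\varrho-\varrho_i)\|+O(\varepsilon)\\
&\le\|\Phi(x_j)-\gamma_in_i\|+O(\varepsilon)\le\|\Phi(x_i)-n_i\|+O(\varepsilon).
\end{aligned}$$
For each $k\in I$, the bound $\varrho_k\le|X_k|$ gives $\|(\varrho_k-|X_i|)_+\|\le3\delta$. By convexity and continuity, the same holds for $\varrho$. ∎

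### 3.6. Construction of the LipsAM

*Proof of Theorem 3.* Put $a_i=|\dot X_i|$. For each real step function $a$, let $\varrho(a)$ be the unique minimizer over $\mathcal B$ of the continuous, strongly convex function
$$\mathcal J_a(\varrho)=\sup_i\Bigl(\ell_i(\varrho)-\frac{4\Gamma}{\delta}\|a-a_i\|\Bigr)_++\frac{\varepsilon}{\Gamma^2}\|\varrho\|^2.$$
Only indices with $\|a-a_i\|\le\delta$ contribute to the supremum. If there are none, the minimum is zero. Otherwise, (5) shows that Lemma 9 applies to them. In both cases $\min\mathcal J_a\lesssim\varepsilon$. In particular, $\ell_i(\varrho(a_i))\le C\varepsilon$ for every $i$.

*Lipschitz continuity.* We have $|\mathcal J_a-\mathcal J_{a'}|\le(4\Gamma/\delta)\|a-a'\|$. Adding the strong convexity inequalities at the two minimizers gives
$$\|\varrho(a)-\varrho(a')\|^2\le\frac{4\Gamma^3}{\varepsilon\delta}\|a-a'\|\le\delta^{-2}\|a-a'\|.\tag{17}$$
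Thus $\varrho(\cdot)$ is $\delta^{-3}$-Lipschitz on a maximal $\delta^4$-separated set of step functions. Extend it from that set by the Kirszbraun–Valentine theorem, and project the values onto $\mathcal B$. The resulting map $\mathcal R_0$ is $\delta^{-3}$-Lipschitz. By (17), it is within $2\delta$ of $\varrho(\cdot)$ everywhere. Hence
$$\ell_i(\mathcal R_0(a_i))\le C\varepsilon\qquad\text{for every }i.\tag{18}$$

Let $Q$ denote averaging over each pixel. In (6), take $\mathcal R=Q\mathcal R_0$ and $L_2=\delta^{-2}$. Then $\operatorname{Lip}(\mathcal A)\le1+\delta^{-3}+\delta^{-2}$. By [1, Theorem 4], $\operatorname{Lip}(\mathcal D_{\mathcal A})\le L$.

*Accuracy.* Fix a typical pair and drop its index. Put $a=|\dot X|$ and $\varrho=\mathcal R_0(a)$. Applying (9) to $\phi=\delta+|\dot X-X|$, and using (5), gives
$$|\{a\le\delta\}|\le\kappa^2,\qquad\|\operatorname{sign}\dot X-\operatorname{sign}X\|\lesssim\kappa.\tag{19}$$

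Write $\mathcal A(a)=a-Q\varrho+w$. By Jensen's inequality, the positive part in (6) contributes at most $\|(\varrho-a)_+\|$ to $\|w\|$. The gain cap acts only where $a\le\delta$, and changes the value there by at most $\Gamma$. Therefore
$$\|w\|\le\|(\varrho-|X|)_+\|+O(\Gamma\kappa).$$

For every $v$, the product $\overline{\dot V}\operatorname{sign}\dot X$ is a step function. Consequently, $G^*((Q\varrho)\operatorname{sign}\dot X)=G^*(\varrho\operatorname{sign}\dot X)$. By (5) and (19), this vector is $U\varrho+O(\Gamma\kappa)$. Also, $G^*(a\operatorname{sign}\dot X)=x+O(R^{-1/2})$. Using (18), we conclude that
$$\begin{aligned}
\|\hat s-s\|&\le\|n-U\varrho\|+\|(\varrho-|X|)_+\|+O(\Gamma\kappa)\\
&\le\|\Phi(x)-n\|+O(\varepsilon)\le\|F(x)-s\|+O(\varepsilon).
\end{aligned}$$
The last step uses $\Pi n=n$. Together with Lemma 5, this proves (7).

For arbitrary $n$, we have $\|\hat s-s\|\lesssim\Gamma+\|n\|$. Atypical pairs therefore add $O(\Gamma e^{-T\delta^4/4})=O(\varepsilon)$ to the root mean square error. This proves (8). ∎

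## 4. Application to Denoisers for Plug-and-Play Methods

### 4.1. Best Attainable Denoising Error

The denoisers in [1] are trained on speech with Gaussian noise. For any distribution of $s$ on the unit ball, let $\mathrm{err}_{\rm wave}(K)$ be the infimum of the root mean square error over $K$-Lipschitz waveform maps. Define $\mathrm{err}_{\rm AM}(L)$ in the same way over $L$-Lipschitz AMs.

**Corollary 10.** *With $L$ and $R$ as in Theorem 3,*
$$\mathrm{err}_{\rm wave}(2L)\le\mathrm{err}_{\rm AM}(L)\le\mathrm{err}_{\rm wave}(K)+\varepsilon.$$

*Proof.* By (5), the system (1) is $2L$-Lipschitz, which gives the first inequality. The second follows from (8) and Minkowski's inequality. ∎

The map $\mathcal R$ can also be taken to be a finite DNN. Goujon [17] proved that ReLU networks whose weights have spectral norm at most one are dense, uniformly on compact sets, in the 1-Lipschitz maps between Euclidean spaces. Approximate $\delta^3\mathcal R$ within $\delta^3\varepsilon$ on $\{\|a\|\le4\}$, and rescale. This ball contains every typical amplitude, so the error for typical pairs changes by $O(\varepsilon)$. Atypical pairs contribute $O(\delta^{-3}e^{-T\delta^4/4})=O(\varepsilon)$.

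### 4.2. Cost of the Convergence Conditions

LipsAM-SE and LipsAM-RE of [1], sigmoid masks, and all nonexpansive AMs have gain at most one. By Theorem 1, there is a signal at 0 dB input signal-to-noise ratio for which none of them exceeds 12.1 dB at the output. This holds for every Parseval frame and every network size.

Requiring only a nonexpansive residual $\mathrm{Id}-\mathcal D_{\mathcal A}$ allows gain at most two. Theorem 2 then still gives a floor that is independent of the redundancy.

These floors do not follow from the convergence conditions alone. The orthogonal projection onto the line through the signal in question is firmly nonexpansive and has root mean square error $\sigma/\sqrt T$. The loss arises when a small Lipschitz constant is combined with the noisy phase.

## 5. Conclusion

We proved that LipsAMs match the error of every Lipschitz denoiser, on every signal of bounded power, with constants independent of the signal length. For fixed $K$ and large redundancy, the Lipschitz constant needed for excess error $\varepsilon$ lies between $c/(\varepsilon\log(1/\varepsilon))$ and a fixed power of $1/\varepsilon$.

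The exponent from our proof is very large, and the construction is not an efficient training procedure. The theorem thus describes the limits of the architecture rather than its performance at the redundancies in common use. The optimal exponent, other windows, and other noise distributions remain open.
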